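\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}^{2}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Col}{\operatorname{Col}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{An Order-Sharp Trade-off Between Dense Coverage and Flocking in Incompressibly Deforming Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large group of vehicles can fill a rigidly moving domain at almost the densest possible spacing while matching its velocity exactly. We show that the two goals conflict when the domain changes shape, and we determine by how much. Let a connected planar Lipschitz domain be carried, for a finite time, by a smooth, non-rigid, area-preserving flow whose speed and acceleration are strictly within the vehicles' limits. Suppose that $N$ double integrator vehicles must stay inside it at mutual distances at least $(1-\delta)r_N$, where $r_N$ is the hexagonal spacing. For $\delta$ between a large multiple of $N^{-1/4}$ and a small constant, we prove that the least worst-case deviation from the flow velocity is $\Gamma r_N/\delta$, up to absolute constant factors. Here $\Gamma$ is the average, over material points, of the largest strain rate that each point undergoes. The lower bound holds for every controller. The upper bound is attained by an explicit planned motion that starts in formation, respects the input bounds and keeps all pairs separated. We also show that, if the shape changes, aligning with another uniformly Lipschitz velocity field cannot improve the order $r_N/\delta$. The results extend to fixed-wing aircraft that can follow the flow with a margin. They extend to infinite time for flows of bounded distortion, with an upper constant that depends on the distortion.
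\end{abstract}

\section{Introduction}

Many regions that a team of vehicles may be asked to monitor, such as a spill or a bloom drifting in a current, change shape as they move. The team should fill the region with its members as far apart as possible, it should travel with the region as a flock, and it should do both without collisions and with bounded forces. This paper asks to what extent these requirements are compatible.

Chacon, Chen and Fetecau \cite{CCF} formulated safe coverage for second order vehicles as a packing problem, in which the spacing $r$ between vehicles is to be maximal. They combined it with flocking in the sense of \cite{CS,OS}. For a domain moving at constant velocity they proved, in the absence of force thresholding, that their controller achieves flocking and that isolated covers are locally asymptotically stable. They obtained pairwise safety from Hamilton-Jacobi reachability, and simulated a rigid domain on a circular path. In all these cases one fixed packing can ride along with the domain, so coverage and flocking do not compete.

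Changing environments have mostly been studied through the Voronoi approach of \cite{Cortes}; see for instance \cite{Lee}. Keene, Manzie, Chapman and Dower \cite{Keene} recently treated domains that evolve by diffeomorphisms of bounded distortion. They solve a static problem and transport the solution with the flow. Continuum deformation \cite{Rast} likewise moves agents as material points. A transported configuration flocks perfectly, but its spacing deteriorates with the distortion. In motion planning, Demaine et al.\ \cite{Demaine} showed that well separated labelled discs can be reconfigured with a constant-factor slowdown, whereas densely packed ones may need a factor of order $N^{1/4}$. Their setting has no container and no inertia. We know of no earlier result that quantifies the conflict between spacing and velocity alignment.

Let $r_N$ be the spacing of a hexagonal lattice with $N$ points in the area of the domain, and let $\eta$ be the largest deviation of a vehicle from the local velocity of the flow. Our main result, Theorem~\ref{thm:main}, states that the best value of $\eta$ at spacing $(1-\delta)r_N$ satisfies
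\begin{equation}\label{eq:law}
c\,\Gamma r_N\le \delta\,\eta\le C\,\Gamma r_N .
\end{equation}
It applies to smooth non-rigid area-preserving flows on a finite time interval that stay strictly within the vehicles' limits, and to $N^{-1/4}\ll\delta\ll1$. The constants $c$ and $C$ are absolute. Within this range the flow enters only through $\Gamma$, the mean over material points of the \emph{peak} strain rate. The peak appears because free space cannot move quickly through a well aligned group. Each part of the group must carry from the start the room it will need at its worst moment. Theorem~\ref{thm:intrinsic} shows that the obstruction comes from the change of shape itself, whichever velocity field is used to describe it.

The intuition comes from mechanics. Dense grains must dilate in order to shear \cite{Reynolds} (see \cite{AR} for simulations with hard discs), and Orowan's relation \cite{Orowan} expresses the strain rate of a crystal through the number and speed of its defects. Inequality \eqref{eq:law} is a rigorous two-sided statement of this kind that assumes no force law.

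Section~\ref{sect:background} recalls a quantitative form of Thue's packing theorem. Section~\ref{sect:problem} states the problem and the results. The lower bounds are proved in Section~\ref{sect:lower} and the matching motion is built in Section~\ref{sect:upper}. Section~\ref{sect:fixed-wing} treats fixed-wing aircraft, and we close with the questions that remain open.

\section{Background: Dense Planar Packings}
\label{sect:background}

Throughout, $\beta=\sqrt3/2$, and $c,C$ denote positive absolute constants unless stated otherwise. We write $|E|$ for the area of a set, $\|\cdot\|$ for the operator norm, and $Z:H=\operatorname{tr}(Z^TH)$.

Let $p_1,\dots,p_N\in\RR$ have mutual distances at least $r$. Let $W_i$ be the set of points within $r/\sqrt3$ of $p_i$ that are closer to $p_i$ than to any other $p_j$. These cells are disjoint. Define the \emph{defect} $\eps_i$ by
\[
|W_i|=\beta r^2(1+\eps_i).
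\]
The following is the classical truncated-cell proof of Thue's theorem (see \cite{FT}), with the remainder retained.

\begin{lem}\label{lem:thue}
We have $\eps_i\ge0$. If $\eps_i\le c$, then exactly six other points lie within $1.1r$ of $p_i$, and the corresponding vectors $(p_i-p_j)/r$ are within $C\eps_i$ of the vertices of a regular hexagon inscribed in the unit circle.
\end{lem}
\begin{proof}
Take $r=1$. Each of the boundedly many points $p_j$ at distance $d_j<2/\sqrt3$ from $p_i$ cuts a cap from the disc of radius $1/\sqrt3$ about $p_i$. Its half-angle is $\theta_j=\arccos(\beta d_j)\le\pi/6$. The open caps are disjoint, because an open disc of radius $1/\sqrt3$ cannot contain three of the points. Hence $\sum\theta_j\le\pi$. A cap has area $\theta_j\varphi(\theta_j)/3$, where $\varphi(\theta)=1-\sin(2\theta)/(2\theta)$. Therefore
\[
3\beta\eps_i=\Bigl(\pi-\sum_j\theta_j\Bigr)\varphi(\pi/6)+\sum_j\theta_j\bigl(\varphi(\pi/6)-\varphi(\theta_j)\bigr).
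\]
Since $\varphi(\pi/6)-\varphi(\theta)\ge c(\pi/6-\theta)$ on $(0,\pi/6]$, all terms are non-negative. It also follows that $\sum\theta_j\ge\pi-C\eps_i$, and that each $\theta_j$ is within $C\eps_i$ of $0$ or of $\pi/6$.

For small $\eps_i$, exactly six angles are of the second kind. These six points have $d_j\le1+C\eps_i$, and their disjoint arcs cover all but $C\eps_i$ of the circle. This gives the hexagon. A seventh point within $2/\sqrt3$ of $p_i$ would be seen at an angle of at most $31^\circ$ from one of the six, and so would be at distance less than $1$ from it.
\end{proof}

\section{Coverage of a Deforming Domain}
\label{sect:problem}

\subsection{Problem formulation}

We use the vehicle model of \cite{CCF}:
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\quad \dot v_i=u_i;\qquad |v_i|\le v_{max},\quad |u_i|\le u_{max},\qquad i=1,\dots,N.
\end{equation}
The group is safe if all mutual distances exceed a collision radius $c_r$.

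Let $\Omega$ be the closure of a bounded connected Lipschitz open set of area $A$. Let $\Phi_t$, $t\in I$, be area-preserving diffeomorphisms of $\RR$, smooth in $(t,y)$, with $\Phi_0=\mathrm{id}$. The target is $\Omega_t=\Phi_t(\Omega)$. We allow two time intervals:
\begin{itemize}
\item $I=[0,T]$, with no further assumption;
\item $I=[0,\infty)$, with \emph{bounded distortion}: the derivatives of $\Phi$ in $(t,y)$ of orders one to four are bounded on $I\times E$ for each bounded set $E$. We then put $K=\sup_{I\times\Omega}\|\nabla\Phi_t\|$.
\end{itemize}
The velocity and acceleration fields of the domain are defined by $v_d(t,\Phi_t(y))=\partial_t\Phi_t(y)$ and $a_d(t,\Phi_t(y))=\partial_t^2\Phi_t(y)$. Let $D=(\nabla v_d+\nabla v_d^T)/2$ be the strain rate tensor, which is traceless, and set
\begin{equation}\label{eq:Gamma}
\gamma(t,y)=\|D(t,\Phi_t(y))\|,\qquad
\Gamma=\frac1A\int_\Omega\sup_{t\in I}\gamma(t,y)\,dy,\qquad
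r_N=\sqrt{\frac{A}{\beta N}} .
\end{equation}
The function $\gamma$ is Lipschitz in $y$ on bounded sets, uniformly in $t$. Constants hidden in $O(\cdot)$ may depend on $\Omega$, $\Phi$, $I$, $v_{max}$ and fixed auxiliary objects. They never depend on $N$, $\delta$ or $t$.

\begin{defn}[$r$-Subcover \cite{CCF}]
Points form an \textbf{$r$-subcover} of a domain if they are at least $r$ apart and lie in the domain at distance at least $r/2$ from its boundary.
\end{defn}

The cells $W_i$ of an $r$-subcover of $\Omega_t$ lie in the $r$-neighbourhood of $\Omega_t$, so
\begin{equation}\label{eq:area}
\beta r^2\sum_i(1+\eps_i)\le A+O(r).
\end{equation}
In particular, no subcover has spacing larger than $(1+O(N^{-1/2}))\,r_N$.

\begin{defn}[$\delta$-Dense cover]
Let $0<\delta\le1/2$. A solution of \eqref{eq:dyn} is a \textbf{$\delta$-dense cover} if its positions form a $(1-\delta)r_N$-subcover of $\Omega_t$ for every $t\in I$. Its \textbf{misalignment} is
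\[
\eta=\sup_{t\in I}\max_i|v_i(t)-v_d(t,p_i(t))|.
\]
\end{defn}

A $\delta$-dense cover is safe at all times whenever $c_r<(1-\delta)r_N$.
\medskip

\textbf{Dense coverage of a deforming domain:} \textit{Given $N$ and $\delta$, choose initial states and controls that produce a $\delta$-dense cover with the least misalignment.}
\medskip

If $\Gamma=0$, the flow is rigid on $\Omega$. Any static subcover can then be carried along with $\eta=0$, provided that the flow respects the limits in \eqref{eq:dyn}. We therefore consider $\Gamma>0$.

\subsection{Main results}

\begin{thm}[Coverage--flocking trade-off]\label{thm:main}
Assume that $\Gamma>0$, and that $\sup|v_d|<v_{max}$ and $\sup|a_d|<u_{max}$, the suprema being taken over $t\in I$ and $x\in\Omega_t$. There are $\delta_0,C_1>0$, depending on the domain, the flow and the vehicles' limits, such that the following holds whenever $C_1N^{-1/4}\le\delta\le\delta_0$.
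\begin{enumerate}
\item[(a)] Every $\delta$-dense cover has $\eta\ge c\,\Gamma r_N/\delta$, where $c$ is absolute.
\item[(b)] There is a $\delta$-dense cover with
\[
\eta\le C\,\Gamma r_N/\delta,\qquad |u_i-a_d(t,p_i)|=O(r_N/\delta^2).
\]
The constant $C$ is absolute if $I=[0,T]$, and depends only on $K$ if $I=[0,\infty)$.
\end{enumerate}
\end{thm}

For example, the pulsation $\Phi_t=\operatorname{diag}(e^{a\sin\omega t},e^{-a\sin\omega t})$ has $\Gamma=|a\omega|$ for every $\Omega$.

A controller might try to avoid the lower bound by aligning the vehicles with some field other than $v_d$. The next theorem excludes this, in a wider range of $\delta$. Its statement involves only the sets $\Omega_t$.

\begin{thm}[Dense flocks cannot change shape smoothly]\label{thm:intrinsic}
Suppose that for some $t_*\in I$ the set $\Omega_{t_*}$ is not the image of $\Omega$ under a rotation and a translation. For every $L\ge0$ there are $c_L,\delta_L>0$, depending also on the moving domain and on $v_{max}$, with the following property. If $N^{-1/2}\le\delta\le\delta_L$, then every $\delta$-dense cover has, at some time $t\le t_*$, two vehicles with
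\[
|v_i-v_j|>L|p_i-p_j|+c_L\,r_N/\delta .
\]
\end{thm}

Neither lower bound uses the bound on $u_i$.

\section{Limits on Velocity Alignment}
\label{sect:lower}

In this section we consider a $\delta$-dense cover on a finite interval $[0,T]$ and put $r=(1-\delta)r_N$. Since $\beta r^2N\ge(1-2\delta)A$, inequality \eqref{eq:area} gives
\begin{equation}\label{eq:defect}
\beta r^2\sum_i\eps_i(t)\le2\delta A+O(r).
\end{equation}
For the same reason, the symmetric difference of $\Omega_t$ and $\bigcup W_i$ has area $O(\delta+r)$. Comparing a Lipschitz function $\psi$ on $W_i$ with its value at $p_i$, we obtain
\begin{equation}\label{eq:quad}
\Bigl|\beta r^2\sum_i\psi(p_i)-\int_{\Omega_t}\psi\,dx\Bigr|\le O(\delta+r)\sup|\psi|+O(r)\operatorname{Lip}\psi .
\end{equation}

\subsection{Strain is carried by defects}

The idea is to differentiate a weighted sum of the gaps between neighbours. Strain would change this sum steadily. The hexagonal symmetry cancels the effect of a vehicle's velocity deviation on the sum, so only vehicles with a defect can counteract the strain.

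\begin{lem}\label{lem:strain}
Let $V(t,x)$ be continuous, and $C^2$ in $x$. Assume that $\nabla V=O(1)$ and $\nabla^2V=O(1/\rho)$ on bounded sets, where $r\le\rho\le1$, and that $|v_i-V(t,p_i)|\le\eta'$ for all $i$ and $t$. Let $Z(t,x)$ be a fixed smooth field of traceless symmetric matrices that vanishes near $t=0$ and $t=T$. Then
\[
\Bigl|\int_0^T\!\!\int_{\Omega_t}Z:\nabla V\,dx\,dt\Bigr|
\le\frac{C\eta'}{r}\int_0^T\beta r^2\sum_i\|Z(t,p_i)\|\,\eps_i\,dt+O\Bigl(\eta'+\delta+\frac r\rho\Bigr).
\]
\end{lem}
\begin{proof}
Fix a smooth function $\chi$ equal to $1$ on $[0,1.05]$ and to $0$ on $[1.1,\infty)$. For a traceless symmetric matrix $Z$ put
\[
G(z,Z)=\chi(|z|)\,(|z|-1)\,\frac{z^TZz}{|z|^2},\qquad z_{ij}=\frac{p_i-p_j}{r}.
\]
The function $G$ is even in $z$ and linear in $Z$. At a unit vector $e$ it vanishes, and its gradient in $z$ is $\nabla G=(e^TZe)e$. Summing over the vertices $e$ of a regular unit hexagon gives
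\[
\sum_e(e^TZe)e=0,\qquad \sum_e(e^TZe)(e^THe)=\tfrac32\,Z:H
\]
for every matrix $H$. The second identity holds because the second and fourth angular harmonics sum to zero. By Lemma~\ref{lem:thue},
\begin{gather}
\sum_{j\ne i}|G(z_{ij},Z)|+\Bigl|\sum_{j\ne i}\nabla G(z_{ij},Z)\Bigr|\le C\|Z\|\eps_i,\label{eq:G1}\\
\Bigl|\sum_{j\ne i}\nabla G(z_{ij},Z)\cdot Hz_{ij}-\tfrac32\,Z:H\Bigr|\le C\|Z\|\,\|H\|\,\eps_i .\label{eq:G2}
\end{gather}
When $\eps_i$ exceeds the threshold in that lemma these bounds are trivial, since each sum has boundedly many non-zero terms.

Let $Z_i=Z(t,p_i(t))$ and $S(t)=\beta r^2\sum_i\sum_{j\ne i}G(z_{ij},Z_i)$. Write $v_i=V(t,p_i)+f_i$. Then $\dot S=S_1+S_2+S_3$, where
\begin{align*}
S_1&=\beta r^2\sum_{i}\sum_{j\ne i}G(z_{ij},\dot Z_i),\\
S_2&=\beta r\sum_{i}\sum_{j\ne i}\nabla G(z_{ij},Z_i)\cdot\bigl(V(t,p_i)-V(t,p_j)\bigr),\\
S_3&=\beta r\sum_{i}\sum_{j\ne i}\nabla G(z_{ij},Z_i)\cdot(f_i-f_j).
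\end{align*}
The speeds are bounded, so $\dot Z_i=O(1)$. Hence $S_1=O(\delta+r)$ by \eqref{eq:G1} and \eqref{eq:defect}.

In $S_2$ we substitute $V(t,p_i)-V(t,p_j)=r\nabla V(t,p_i)z_{ij}+O(r^2/\rho)$. Then \eqref{eq:G2}, \eqref{eq:defect} and \eqref{eq:quad} give
\[
S_2=\tfrac32\int_{\Omega_t}Z:\nabla V\,dx+O(\delta+r/\rho).
\]

In $S_3$ we exchange $i$ and $j$ in the terms containing $f_j$. As $\nabla G$ is odd in $z$,
\[
S_3=\beta r\sum_if_i\cdot\sum_{j\ne i}\nabla G(z_{ij},Z_i+Z_j).
\]
In the non-zero terms $Z_j=Z_i+O(r)$. Thus \eqref{eq:G1} yields $|S_3|\le C\eta'\beta r\sum_i\|Z_i\|\eps_i+O(\eta')$. The lemma follows from $\int_0^T\dot S\,dt=0$.
\end{proof}

\subsection{Alignment with the velocity of the domain}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $I=[0,\infty)$, monotone convergence gives a finite interval on which the quantity in \eqref{eq:Gamma} is at least $\Gamma/2$. We may therefore assume $I=[0,T]$. It suffices to show that $\Gamma\le C\kappa$ for every sequence of covers along which
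\[
\delta\to0,\qquad r/\delta^2\to0,\qquad \delta\eta/r\to\kappa<\infty .
\]
Indeed, if (a) failed with $c=1/(2C)$ for all $\delta_0$ and $C_1$, there would be such a sequence with $\kappa\le\Gamma/(2C)$. Note that $\eta+r=o(\delta)$ along the sequence.

\textbf{Free space moves with the flow.} Partition the plane into the squares $U$ of a fixed grid, and keep those that meet $\Omega$. Let $y_i(t)=\Phi_t^{-1}(p_i(t))$, and let $N_U(t)$ count the points $y_i(t)$ in $U$. We have $\dot y_i=(\nabla\Phi_t)^{-1}(v_i-v_d)=O(\eta)$. Only vehicles that start within $O(\eta)$ of $\partial U$ can cross it, and they start $r$-separated. Hence $r^2|N_U(t)-N_U(0)|=O(\eta+r)=o(\delta)$.

The cells of the vehicles counted by $N_U(t)$ lie within $r$ of $\Phi_t(U\cap\Omega)$, so their total area is at most $|U\cap\Omega|+O(r)$. It follows that, uniformly in $t$,
\begin{equation}\label{eq:local}
\beta r^2\sum_{y_i(t)\in U}\eps_i(t)\le d_U+o(\delta),\qquad d_U:=|U\cap\Omega|-\beta r^2N_U(0).
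\end{equation}
Moreover $\sum_Ud_U\le2\delta A$. Passing to a subsequence, we may assume $d_U/\delta\to\hat d_U\ge0$, with $\sum_U\hat d_U\le2A$.

\textbf{Each square pays for its worst moment.} Apply Lemma~\ref{lem:strain} with $V=v_d$, $\rho=1$ and $Z(t,x)=\zeta(t)Z_0(\Phi_t^{-1}(x))$. Here $\zeta\ge0$ is supported in $(0,T)$ and has integral one, and $Z_0$ is supported in the interior of $U\cap\Omega$ with $\|Z_0\|\le1$. By \eqref{eq:local}, in the limit,
\[
\int_0^T\zeta(t)\int_{U\cap\Omega}Z_0(y):D(t,\Phi_t(y))\,dy\,dt\le C\kappa\,\hat d_U .
\]
Let $\zeta$ concentrate at any given time and take the supremum over $Z_0$. This gives $\sup_t\int_{U\cap\Omega}\gamma(t,y)\,dy\le C\kappa\hat d_U$, and so
\[
\sum_U\sup_t\int_{U\cap\Omega}\gamma(t,y)\,dy\le2C\kappa A .
\]
As the grid is refined, the left side tends to $A\Gamma$ by uniform continuity of $\gamma$.
\end{proof}

\subsection{Alignment with an arbitrary field}

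\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
Take $T=t_*$. If the theorem fails, there is a sequence of covers with $N^{-1/2}\le\delta\to0$ and
\[
|v_i-v_j|\le L|p_i-p_j|+\eta_0\quad\text{for all }i,j,t,\qquad\text{where }\eta_0=o(r/\delta).
\]
Define a field $V^0$ componentwise by $V^0_k(t,x)=\min_j\,(v_{j,k}+L|x-p_j|)$. Each component is $L$-Lipschitz in $x$ and satisfies $v_{i,k}-\eta_0\le V^0_k(t,p_i)\le v_{i,k}$. Let $V$ be the mollification of $V^0$ in $x$ at scale $\rho=r/\sqrt\delta$. The hypotheses of Lemma~\ref{lem:strain} hold with $\eta'=O(\eta_0+\rho)=o(r/\delta)$. Since $r/\delta$ is bounded, $\eta'\to0$. Also $r/\rho\to0$. By the lemma and \eqref{eq:defect},
\[
\int_0^T\!\!\int_{\Omega_t}Z:\nabla V\,dx\,dt\to0
\]
for every admissible $Z$.

Along a subsequence, $V$ and $\nabla V$ converge weakly-$*$ on bounded sets to a field $V_\infty$, Lipschitz in $x$, and its gradient. The traceless symmetric part of $\nabla V_\infty$ vanishes in $\Omega_t$ for almost every $t$.

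Let $\psi$ be smooth and compactly supported in $(0,T)\times\RR$. Integrate $\frac{d}{dt}\beta r^2\sum_i\psi(t,p_i)$ over $[0,T]$, replace $v_i$ by $V(t,p_i)$, and use \eqref{eq:quad}. In the limit,
\begin{equation}\label{eq:transport}
\int_0^T\!\!\int_{\Omega_t}(\partial_t\psi+V_\infty\cdot\nabla\psi)\,dx\,dt=0 .
\end{equation}
Functions $\psi$ supported inside the moving domain show that $\operatorname{div}V_\infty=0$ there. Thus $\nabla V_\infty$ is antisymmetric on the connected interior of $\Omega_t$. Consequently $V_\infty=b(t)+\omega(t)x^\perp$ on $\Omega_t$, with $b$ and $\omega$ bounded and measurable.

The flow $Q_t$ of the field $b+\omega x^\perp$ consists of rigid motions. By mollification in time, \eqref{eq:transport} applies to $\psi=\zeta(t)\psi_0(Q_t^{-1}x)$. It shows that $\int_{\Omega_t}\psi_0(Q_t^{-1}x)\,dx$ is constant in $t$ for every test function $\psi_0$. Hence $\Omega_t=Q_t(\Omega)$ for all $t\le t_*$, a contradiction.
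\end{proof}

\section{Coverage Controller}
\label{sect:upper}

We now prove Theorem~\ref{thm:main}(b). The group is divided into \emph{blocks}, which are pieces of hexagonal lattice about $1/\delta$ vehicles wide. Each block rides in a parallelogram, called a \emph{brick}. Rows of bricks slide past each other to follow shear, and blocks change their proportions to follow stretching. When the bricks become too elongated, they are merged in pairs and cut the other way. This last operation makes the constant independent of the accumulated distortion.

\subsection{Rearranging a block}

Let $B$ be the matrix with columns $(1,0)$ and $(1/2,\beta)$. We work in lattice coordinates $\xi$, with the norm
\[
|\xi|_B^2=|B\xi|^2=\xi_1^2+\xi_1\xi_2+\xi_2^2\ge\tfrac34\max(\xi_1^2,\xi_2^2).
\]
This norm is symmetric in the two coordinates, and distinct points of $\ZZ^2$ are at least $1$ apart. A \emph{stage} is a simultaneous linear interpolation of finitely many points during which all $|\cdot|_B$-distances remain at least $1$. A stage can be run backwards.

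The basic move shifts points along nested L-shaped paths. It is a form of the classical staircase dissection of a rectangle, and shifts along disjoint grid paths are also used in \cite{Demaine}. At close packing, adjacent rows cannot slide. The point of the next lemma is that a bounded amount of extra room suffices, however many paths move.

\begin{lem}[Hook move]\label{lem:hook}
Let $X\subset\ZZ^2$ be finite, $o\in\ZZ^2$ and $k\ge1$. Consider the hooks $\{\min(\xi_1-o_1,\xi_2-o_2)=j\}$ for $j=0,\dots,k-1$. Advance each point of $X$ on these hooks by one step: downwards if it is above the corner of its hook, and to the right otherwise. Leave the other points in place. This rearrangement can be made in three stages, during which every point stays within distance $9$ of its start.
\end{lem}
\begin{proof}
Take $o=0$ and denote the image of $\xi$ by $\xi^+$. The map $\xi\mapsto\xi^+$ is a bijection of $\ZZ^2$. Let $\varphi$ be convex and piecewise linear, with slopes $-2,-1,0$ and breaks at $-\frac12$ and $k-\frac12$. Put
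\[
q(\xi)=(\varphi'(\xi_1),0)\ \text{ if }\xi_1<\xi_2,\qquad q(\xi)=(0,\varphi'(\xi_2))\ \text{ if }\xi_1\ge\xi_2 .
\]
The points that move down are those with $q=(-1,0)$, and those that move right have $q=(0,-1)$. The vector $q(\xi)$ is a subgradient of the convex function $\max(\varphi(\xi_1),\varphi(\xi_2))$ both at $\xi$ and at $\xi^+$. Let $e=2(B^TB)^{-1}q(\xi)$. The eigenvalues of $B^TB$ are $1/2$ and $3/2$, so $|e|\le8$. We use the three stages
\[
\xi\ \longrightarrow\ \xi+e\ \longrightarrow\ \xi^++e\ \longrightarrow\ \xi^+ .
\]
Two points with the same $q$ keep their relative position. For two points with $q\ne\tilde q$, monotonicity of subgradients gives
\[
\langle e-\tilde e,\xi-\tilde\xi\rangle_B\ge0,\qquad \langle e-\tilde e,\xi^+-\tilde\xi^+\rangle_B\ge0 .
\]
Their distance is therefore at least $|\xi-\tilde\xi|_B\ge1$ in the first stage and at least $|\xi^+-\tilde\xi^+|_B\ge1$ in the third. In the second it is at least $|e-\tilde e|_B\ge\sqrt{8/3}$.
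\end{proof}

Let $\Row(a,n)$ consist of the first $n$ points of $\{1,\dots,a\}\times\{1,2,\dots\}$, listed row by row. Let $\Col(b,n)$ be $\Row(b,n)$ with the coordinates exchanged. For real $s\ge1$ define a rectangle and the corresponding block by
\[
\Rect(n,s)=\Bigl[-\frac s2,\frac s2\Bigr]\times\Bigl[-\frac n{2s},\frac n{2s}\Bigr],\qquad
X(n,s)=\Row(\lfloor s\rfloor,n)-\Bigl(\frac s2,\frac n{2s}\Bigr).
\]

\begin{lem}\label{lem:block}
For each $\Lambda\ge1$ there is $C_0$ with the following property. Let $n\ge C_0$, $1/\Lambda\le s/\sqrt n\le\Lambda$ and $d\ge C_0$. Then each of the following conversions can be made in at most $C_0$ stages:
\begin{enumerate}
\item[(a)] $X(n,s)$ into $X(n,s')$, if $|s-s'|\le1$;
\item[(b)] the two blocks $X(n,s)\pm(\frac s2+d,0)$ into $X(2n,2s)$;
\item[(c)] the two blocks $X(n,s)\pm(0,\frac n{2s}+d)$ into $X(2n,s)$.
\end{enumerate}
A stage moves each point by at most $C_0$ in (a), and by at most $C_0+d$ in (b) and (c). All points stay within $C_0$ of the convex hull of the rectangles of the initial blocks.
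\end{lem}
\begin{proof}
Consider first a set $Y=\{(x,y)\in\ZZ^2:1\le x\le a,\ 1\le y\le H(x)\}$ with $H\ge b$. Suppose that its part above row $b$, the \emph{surplus}, consists of $m$ horizontal segments with $E$ points in all. We claim that at most $m+E/b$ hook moves convert $Y$ into $\Col(b,\#Y)$.

Take a highest remaining segment and the first column that has fewer than $b$ points. Let $k$ be the smaller of the length of the segment and the number of points missing from the column. Use the $k$ hooks whose vertical arms pass through the last $k$ points of the segment, and whose horizontal arms pass through the $k$ lowest empty sites of the column. Each hook meets the current set in an unbroken path. The move therefore removes those $k$ points and fills those $k$ sites. It exhausts a segment or completes a column, which proves the claim. The claim also holds with the coordinates exchanged.

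Put $a=\lfloor s\rfloor$. In each application below, $m$ and $E/b$ are bounded in terms of $\Lambda$.

For (a), put $a'=\lfloor s'\rfloor$ and $b=\lfloor n/\max(a,a')\rfloor$. Both $\Row(a,n)$ and $\Row(a',n)$ convert into $\Col(b,n)$. Run the second conversion backwards.

For (b), slide the blocks horizontally and symmetrically until they occupy adjacent columns. This is a stage, because $|\xi|_B\ge1$ whenever $\xi_1\ge1$ and $\xi_2\in\ZZ$. Up to translation, both their union and $\Row(\lfloor2s\rfloor,2n)$ convert into $\Col(b,2n)$ with $b=\lfloor2n/(2a+1)\rfloor$.

For (c), first convert each block in place into $\Col(b,n)$ with $b=\lfloor n/a\rfloor$. The blocks do not interfere if $C_0$ is large. Slide them together vertically. Their union has $2b$ rows, each of length at least $a$, so it converts into $\Row(a,2n)$.

In each case we finish with a bounded translation. Apart from the inward slides, all displacements are bounded in terms of $\Lambda$ alone. So is the distance from the points of $X(n,s)$ to $\Rect(n,s)$.
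\end{proof}

\subsection{Bricks}

Let $\lambda(t,y)=|\partial_1\Phi_t(y)|$, and let $R(t,y)$ be the rotation taking $(1,0)$ to $e=\partial_1\Phi_t(y)/\lambda$. Since $\det\nabla\Phi_t=1$, there is a smooth function $\sigma(t,y)$ such that
\begin{equation}\label{eq:factor}
\nabla\Phi_t=RB\begin{pmatrix}\lambda&0\\0&1/(\beta\lambda)\end{pmatrix}\begin{pmatrix}1&\sigma\\0&1\end{pmatrix}.
\end{equation}
From $\partial_t\partial_1\Phi=\nabla v_d\,\partial_1\Phi$ we get $\partial_t\log\lambda=e\cdot De$. The angular velocity of $R$ is $e^\perp\cdot\nabla v_d\,e$, which differs from that of the antisymmetric part of $\nabla v_d$ by $e^\perp\cdot De$. Hence
\begin{equation}\label{eq:rates}
|\partial_t\log\lambda|\le\gamma,\qquad \|\partial_tR\,R^T-\nabla v_d\|\le2\gamma .
\end{equation}

\textbf{Parameters.} Put $\Lambda=4$ if $I=[0,T]$, and $\Lambda=2K$ if $I=[0,\infty)$. In the rest of this section $C$ may depend on $\Lambda$, and on nothing else.

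Cover $\Omega$ by the squares $U$ of a grid that meet it. Let $y_U$ be the centre of $U$, let $U^+$ be the concentric square of twice the side, and set $g_U=\Gamma+\sup_{I\times U^+}\gamma$. We fix the grid, independently of $N$ and $\delta$, so fine that
\begin{equation}\label{eq:grid}
\sum_U|U\cap\Omega|\,g_U\le3\Gamma A,\qquad
\frac23\le\frac{\lambda(t,y)}{\lambda(t,y')}\le\frac32,\qquad
|\sigma(t,y)-\sigma(t,y')|\le\frac1{\sup_{I\times U^+}\lambda^2}
\end{equation}
for all $t\in I$ and $y,y'\in U^+$.

Each square is treated separately. Dropping the index $U$, we set
\begin{equation}\label{eq:param}
r=(1-\tfrac\delta2)r_N,\qquad
n=\Bigl\lceil\Bigl(\frac{24M\Gamma}{\delta g}\Bigr)^2\Bigr\rceil,\qquad
w=r\sqrt n,\qquad \mu=1+\frac M{\sqrt n},
\end{equation}
where $M$ will be chosen large in terms of $\Lambda$. We write $o(1)$ for quantities that become arbitrarily small when $\delta_0$ is small and $C_1$ is large. Then
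\begin{equation}\label{eq:scales}
gw\le C\Gamma r_N/\delta,\qquad r=o(w),\qquad w=o(\delta),\qquad w^2=o(r).
\end{equation}

To an \emph{anchor} $y\in U^+$ we attach the frame
\[
\Psi_{t,y}(\xi)=\Phi_t(y)+rR(t,y)B\xi .
\]
The \emph{brick} with anchor $y$ and size $(\ell,h)$ is the image under $\Psi_{t,y}$ of the centred rectangle with sides $\ell\lambda/r$ and $h/(\beta\lambda r)$. If $\ell h=\beta\mu^2r^2n'$, this rectangle is $\mu\Rect(n',s)$, where $s=\ell\lambda/(\mu r)$ is called the \emph{width} of the brick.

An \emph{array} is a family of bricks of a common size, with $\ell$ and $h$ of order $w$, whose anchors lie on horizontal lines $h$ apart. Two anchors on the same line must be at least $\ell-O(w^2)$ apart.

A \emph{placement} is a curve $P(t)=\Psi_{t,y(t)}(\xi)$, where $\xi$ is constant with $|\xi|\le C\sqrt n$, and the anchor moves horizontally with $\lambda|\dot y|\le Cgw$ and $\ddot y=O(w)$.

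\begin{lem}\label{lem:brick}
(a) Suppose that two points lie in different bricks of an array, each at least $3$ from the sides of its rectangle in lattice coordinates. Then they are at least $5r$ apart.

(b) Every placement satisfies $|\dot P-v_d(t,P)|\le Cgw$ and $\ddot P-a_d(t,P)=O(w)$.
\end{lem}
\begin{proof}
(a) We may assume that the anchors $y,y'$ are $O(w)$ apart. Their values of $R$ and $\lambda$ then differ by $O(w)$, and $\Phi_t(y')-\Phi_t(y)=\nabla\Phi_t(y)(y'-y)+O(w^2)$. Write $y'-y=(\Delta_1,\Delta_2)$. By \eqref{eq:factor} and $w^2=o(r)$, in the lattice coordinates of the first brick the second is, up to $o(1)$, the translate of the first by
\begin{equation}\label{eq:offset}
\frac1r\Bigl(\lambda(\Delta_1+\sigma\Delta_2),\ \frac{\Delta_2}{\beta\lambda}\Bigr).
\end{equation}
Either $|\Delta_2|\ge h$, or $\Delta_2=0$ and $|\Delta_1|\ge\ell-O(w^2)$. In both cases the two points differ by at least $6-o(1)$ in one lattice coordinate. Their distance is at least $(6\beta-o(1))r>5r$.

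(b) Differentiating $P$ and expanding $v_d$ about $\Phi_t(y)$ gives
\[
\dot P-v_d(t,P)=\nabla\Phi_t\,\dot y+(\partial_tR\,R^T-\nabla v_d)\,rRB\xi+O(w^2).
\]
Since $|\nabla\Phi_t\,\dot y|=\lambda|\dot y|$, the first bound follows from \eqref{eq:rates}. Every term of $\ddot P$ other than $\partial_t^2\Phi_t(y)$ contains one of the factors $\dot y$, $\ddot y$, $r\xi$, all of which are $O(w)$. The second bound follows because $a_d$ is Lipschitz.
\end{proof}

\subsection{Overall control logic}

We describe the motion for bricks anchored throughout $U^+$. Most of their vehicles are fictitious. The real ones, selected in Section~\ref{subsect:verify}, never come near $\Phi_t(\partial U^+)$. Bricks anchored within $O(w)$ of $\partial U^+$ may therefore be created or deleted as needed.
\medskip

\textbf{Epochs.} Put $t_0=0$ and $\lambda_j=\lambda(t_j,y_U)$. If $I=[0,T]$, let $t_{j+1}$ be the first time after $t_j$ at which $\lambda(t,y_U)$ equals $2\lambda_j$ or $\lambda_j/2$. If there is no such time, epoch $j$ is the last. By \eqref{eq:rates}, $t_{j+1}-t_j\ge(\log2)/g$. If $I=[0,\infty)$, there is a single epoch.

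In epoch $j$ we use an array of size
\[
(\ell_j,h_j)=\mu w\,(1/\lambda_j,\ \beta\lambda_j),
\]
with anchors on the lines $y_2\in(\ZZ+\frac12)h_j$. Each brick holds $n$ vehicles. Its width $s=\sqrt n\,\lambda/\lambda_j$ satisfies $1/\Lambda\le s/\sqrt n\le\Lambda$, by \eqref{eq:grid}. At time zero the anchors are the cell centres of the grid $\ell_0\ZZ\times h_0\ZZ$, and each brick holds the block $X(n,s)$.
\medskip

\textbf{Anchors.} At a time $t_j$ with $j\ge1$ we use \emph{double bricks}, of size $(\ell,h)=(\max(\ell_{j-1},\ell_j),\max(h_{j-1},h_j))$. They are anchored at the cell centres $z$ of the grid $\ell\ZZ\times h\ZZ$. Each can be halved in two ways:
\begin{itemize}
\item \emph{stacked} halves have size $(\ell,h/2)$ and anchors $z\pm\frac h4(-\sigma(t_j,z),1)$;
\item \emph{abreast} halves have size $(\ell/2,h)$ and anchors $z\pm(\frac\ell4,0)$.
\end{itemize}
Let $s_*$ be the width of the double brick at time $t_j$. By \eqref{eq:offset}, at that time the frames of these halves agree on their bricks, up to $O(w^2)$, with the frame $\Psi_{t_j,z}$ shifted in lattice coordinates by
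\begin{equation}\label{eq:halves}
\pm\Bigl(0,\frac{\mu n}{2s_*}\Bigr)\ \text{ (stacked)},\qquad \pm\Bigl(\frac{\mu s_*}4,0\Bigr)\ \text{ (abreast)}.
\end{equation}
If $\lambda_j=2\lambda_{j-1}$, epoch $j-1$ must end with the stacked halves and epoch $j$ begins with the abreast halves. If $\lambda_j=\lambda_{j-1}/2$, the roles are exchanged.

Each epoch $j$ other than the last thus has prescribed initial and final anchors. On a given line, both sequences of abscissae have the form $i\ell_j+\alpha(i\ell_j)$ with $i\in\ZZ$. In each case $\alpha$ has Lipschitz constant $O(w)$ and, by \eqref{eq:grid}, oscillation at most $\ell_j/2$. After a shift of the index, corresponding anchors are at most $2\ell_j$ apart.

We move the anchors from the first sequence to the second during $[t_j+\frac1{4g},t_j+\frac1{2g}]$. This interpolation, like those below, uses one fixed smooth monotone time profile, flat at both ends and rescaled to the interval. Consecutive anchors remain $\ell_j+O(w^2)$ apart, so the bricks always form an array. Also $\lambda|\dot y|\le Cgw$ and $\ddot y=O(w)$, as required of a placement. At all other times the anchors are at rest.
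\medskip

\textbf{Rounds.} Let $\tau=c_0/(g\sqrt n)$, where $c_0$ is small in terms of $\Lambda$. Divide each epoch into rounds of duration between $\tau$ and $2\tau$, cutting the last round off at $T$ if necessary. By \eqref{eq:rates}, the width of a brick or a double brick changes at a rate of at most $Cg\sqrt n$. It therefore changes by at most $1/4$ in a round.

In an ordinary round, each brick converts its block into $X(n,s)$ by Lemma~\ref{lem:block}(a), where $s$ is its width at the start of the round. The first round of an epoch $j\ge1$ is a \emph{re-cut}. When $\lambda_j=2\lambda_{j-1}$ it has four steps, carried out simultaneously in all double bricks.
\begin{enumerate}
\item Convert both stacked blocks into $X(n,s_*)$ in their own frames.
\item Pass from these frames to $\Psi_{t,z}$, with the stacked shifts in \eqref{eq:halves}.
\item Merge the blocks into $X(2n,s_*)$ by Lemma~\ref{lem:block}(c). Run Lemma~\ref{lem:block}(b) backwards to obtain two blocks $X(n,s_*/2)$ with the abreast shifts in \eqref{eq:halves}.
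\item Pass to the frames of the abreast halves.
\end{enumerate}
When $\lambda_j=\lambda_{j-1}/2$, we convert both abreast blocks into $X(n,s_*/2)$ and then run steps 4, 3 and 2 backwards. The gaps $d$ in step 3 lie between $M/(2\Lambda)$ and $M\Lambda/2$, so the lemma applies if $M$ is large.

Every round thus consists of at most $C$ transitions, each given a duration of at least $\tau/C$. During a transition a vehicle moves as
\begin{equation}\label{eq:interp}
p(t)=(1-\theta(t))P(t)+\theta(t)P'(t),
\end{equation}
where $P$ and $P'$ are placements and $\theta$ is the time profile. Consecutive transitions share a placement, so $p$ is smooth. The control is $u=\ddot p$.

\subsection{Safety, input bounds and counting}
\label{subsect:verify}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textbf{Velocities and inputs.} In the stages of Lemma~\ref{lem:block} we have $|P-P'|\le Cr$. In the changes of frame (steps 2 and 4), $P-P'=O(w^2)=o(r)$ at time $t_j$. By Lemma~\ref{lem:brick}(b), $|\dot P-\dot P'|\le Cgw+O(|P-P'|)$, with $C$ independent of $c_0$. Since $gw\tau=c_0r$, a small $c_0$ ensures that $|P-P'|\le r$ throughout the round.

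We now differentiate \eqref{eq:interp}, using $|\dot\theta|\le C/\tau$, $|\ddot\theta|\le C/\tau^2$, Lemma~\ref{lem:brick}(b) and \eqref{eq:scales}:
\begin{align*}
|\dot p-v_d(t,p)|&\le Cgw+Cr/\tau+O(r)\le C\,\Gamma r_N/\delta,\\
|\ddot p-a_d(t,p)|&=O(w+w/\tau+r/\tau^2)=O(r_N/\delta^2).
\end{align*}
Both errors are $o(1)$. By the strict inequalities assumed in the theorem, every vehicle that stays in $\Omega_t$ obeys the limits in \eqref{eq:dyn}.

\textbf{Separation within a square.} The rectangle $\Rect(n,s)$ lies inside $\mu\Rect(n,s)$ with a margin of at least $M/(2\Lambda)$. The parameter of a block is always within $1$ of the current width of its brick. By Lemma~\ref{lem:block}, if $M$ is large in terms of $\Lambda$, all vehicles stay at least $3$ from the sides of their rectangles during ordinary rounds and step 1. The same holds for the double bricks during step 3. At these times, vehicles in one brick are at least $r$ apart by the definition of a stage. Vehicles in different bricks are at least $5r$ apart by Lemma~\ref{lem:brick}(a).

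During a change of frame, each vehicle is within $r$ of its placement in the array of halves. Different blocks are therefore at least $3r$ apart. Within a block, \eqref{eq:interp} averages two rigid placements whose orientations differ by $O(w)$. This multiplies distances by at least $1-O(w^2)$. By \eqref{eq:scales}, all distances are at least $(1-O(w^2))r\ge(1-\delta)r_N$.

\textbf{The real vehicles.} The label $\Phi_t^{-1}(p(t))$ of a vehicle stays within $O(w)$ of its initial position. For $I=[0,T]$ this holds because the label moves at speed $O(w)$. For $I=[0,\infty)$ it holds because the vehicle never leaves its brick, whose anchor is fixed.

Call a vehicle real if it starts in $U\cap\Omega$, farther than a sufficiently large multiple of $w$ from $\partial(U\cap\Omega)$. Its label then remains at least $w$ from that boundary. Since $r=o(w)$, the vehicle remains in $\Phi_t(U\cap\Omega)$, at least $r$ from the boundary of this set. Hence the real vehicles of all the squares together form a $(1-\delta)r_N$-subcover of $\Omega_t$ at all times.

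\textbf{Counting.} At time zero the bricks of $U$ hold $1/(\beta\mu^2r^2)$ vehicles per unit area, and the excluded boundary layer has area $O(w)=o(\delta)$. We have $\mu^{-2}\ge1-2M/\sqrt n\ge1-\delta g_U/(12\Gamma)$. By \eqref{eq:grid}, the number of real vehicles is at least
\[
\frac1{\beta r^2}\Bigl(A-\frac{\delta}{12\Gamma}\sum_U|U\cap\Omega|\,g_U-o(\delta)\Bigr)
\ge N\,\frac{1-\delta/4-o(\delta)}{(1-\delta/2)^2}\ge N .
\]
Keeping any $N$ of them completes the proof.
\end{proof}

\begin{rmk}
The motion is planned from knowledge of the flow. If $p_i^*$ is the planned trajectory, the feedback $u_i=\ddot p_i^*-k_p(p_i-p_i^*)-k_v(v_i-\dot p_i^*)$, with $k_p,k_v>0$, makes it exponentially stable and uses only the vehicle's own state. For small enough initial errors it respects the input bounds, and it is safe if $c_r<(1-\delta)r_N$. We do not claim that the formation organizes itself from arbitrary initial states.
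\end{rmk}

\section{Planar Fixed-Wing Aircraft}
\label{sect:fixed-wing}

The second vehicle model in \cite{CCF} is $\dot p=s(\cos\theta,\sin\theta)$, $\dot\theta=u_\theta$, $\dot s=u_s$, where now $s$ is the speed and $\theta$ the heading. A curve with velocity $v$ and acceleration $a$ is admissible for this model exactly when
\begin{equation}\label{eq:fw}
0<s_{min}\le|v|\le s_{max},\qquad \frac{|a\cdot v|}{|v|}\le u_{s_{max}},\qquad \frac{|\det(v,a)|}{|v|^2}\le u_{\theta_{max}} .
\end{equation}

\begin{prop}
Theorems~\ref{thm:main} and~\ref{thm:intrinsic} hold for fixed-wing aircraft. In Theorem~\ref{thm:main}, the assumption on $\sup|v_d|$ and $\sup|a_d|$ is replaced by the assumption that $(v_d,a_d)$ satisfies \eqref{eq:fw} on $\Omega_t$ with a uniform positive margin.
\end{prop}
\begin{proof}
The lower bounds use only an upper bound on the speed. The trajectories of Section~\ref{sect:upper} have velocity and acceleration within $o(1)$ of $(v_d,a_d)$. The expressions in \eqref{eq:fw} are uniformly continuous on bounded sets where $|v|\ge s_{min}$, so these trajectories are admissible.
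\end{proof}

\section{Conclusion}

\subsection{Summary of results}

In a domain that changes shape at constant area, near-optimal spacing and flocking cannot both be perfect. For smooth area-preserving flows strictly within the vehicles' limits, on a finite time interval and for $C_1N^{-1/4}\le\delta\le\delta_0$, the product of the spacing deficit $\delta$ and the least misalignment equals $\Gamma r_N$ up to absolute constants. The optimal order is attained with bounded inputs and with all pairs of vehicles separated at all times.

\subsection{Future work}

We have not determined the trade-off for $N^{-1/2}\le\delta\ll N^{-1/4}$. Theorem~\ref{thm:intrinsic} still gives a lower bound there, but our bound on the extra acceleration diverges, and free space need no longer move with the flow. Our lower bounds concern the worst aligned vehicle, and we do not know whether the same order holds for the mean deviation. Other open questions are the exact constant in \eqref{eq:law}, the three-dimensional case, and whether a feedback based on local sensing can attain the bound.

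\end{document}
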